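# A RANDOM GRAPH WITH GAUSSIAN SIGNALS NEEDS n − 1 CHANNELS TO BE IDENTIFIED BY ITS QUADRATIC READOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The readout $R_M(X)=(\mathbf 1^TX,X^TX,X^TMX)$ is known to identify generic signals $X\in\mathbb R^{n\times d}$ locally when the graph matrix $M$ is fixed, its spectrum is simple, and $d\ge n-1$. We ask how many channels are needed when the graph is also unknown. For $d\le n-2$ and full rank signals, we show that an interlacing condition decides exactly which graphs can produce a given readout. We then take $M$ to be the adjacency matrix of a uniformly random graph, and $X$ to be an independent Gaussian signal. With high probability, $n-1$ channels determine both graph and signal up to relabelling; this part uses a recent preprint of Xiang. With just one channel fewer, the same readout occurs on $2^{\binom n2-O(n\log n)}$ non-isomorphic graphs. A second transition follows: the proportion of all graphs on which the readout occurs tends to $0$ if $n-d=o(\sqrt n)$, and to $1$ if $n-d\ge\sqrt n\log^2n$.

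## 1 INTRODUCTION

A graph classifier sees its input through a readout, and is not told separately which graph the readout came from. Anonymous (2027) studies the quadratic readout

$$R_M(X)=(\mathbf 1^TX,\;X^TX,\;X^TMX),\tag{1}$$

where $M$ is the adjacency or Laplacian matrix. That work holds $M$ fixed, and proves that generic signals are locally identifiable if the spectrum is simple and $d\ge n-1$. It points out that so many channels may be too expensive.

We show that, once the graph varies too, not one of these channels can be saved for a typical dense graph with a Gaussian signal. Our object is the *graph fibre*: the set of graphs on which some signal has the observed readout. Table 1 describes it.

Table 1: The graph fibre for the adjacency matrix of a uniformly random graph and an independent Gaussian signal. Each entry holds with probability tending to one.

| Channels | Graph fibre | Result |
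|---|---|---|
| $d\ge n-1$ | one isomorphism class | Corollary 3.1, using Xiang (2026) |
| $d\le n-2$ | at least $2^{\binom n2-O(n\log n)}$ isomorphism classes | Corollary 3.2 |
| $n-d=o(\sqrt n)$ | a proportion $o(1)$ of all graphs | Theorem 3.3 |
| $n-d\ge\sqrt n\log^2n$ | a proportion $1-o(1)$ of all graphs | Theorem 3.3 |

The first transition has an algebraic cause. Realising a readout on a graph amounts to finding a $d$-dimensional subspace on which two quadratic forms in $n+d-1$ variables vanish. For $d=n-1$, this forces a certain polynomial to be a perfect square. For $d\le n-2$, only inequalities remain. They typically hold with polynomial slack, so the graph can be replaced by any other that agrees with it in $O(n\log n)$ bits of spectral data.

**Contributions.**

- We characterise the readouts of full rank signals, for every symmetric $M$ and $d\le n-2$ (Theorem 2.1).
- For $n\ge4$ and $d\ge n-1$, we determine the graph fibre of a generic signal on every graph (Theorem 3.1).
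- For $d\le n-2$ and Gaussian signals, we bound graph fibres from below in any family of graphs with inverse polynomial eigenvalue gaps (Theorem 3.2).
- For adjacency matrices of random graphs, we locate the second transition up to a factor $\log^2n$ (Theorem 3.3).

### RELATED WORK

**Readouts.** Gram pooling is studied by Wang & Ji (2023), and symmetry obstructions for readouts by Talhi et al. (2026). The closest work is Anonymous (2027), whose fibres consist of signals on one graph.

**Spectral determination.** Two graphs have the same *generalised spectrum* if they are cospectral and so are their complements. Equivalently, their adjacency matrices are conjugate by an orthogonal matrix fixing $\mathbf 1$ (Johnson & Newman, 1980). Xiang (2026) proves that almost all graphs are determined by their generalised spectrum. The case $d\ge n$ of our positive result follows quickly from these works. The case $d=n-1$ and the lower bounds are, to our knowledge, new.

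**Compressions and pairs of quadrics.** Fan & Pall (1957) proved that interlacing characterises the compressions of a symmetric matrix. Theorem 2.1 compresses a matrix and a vector together. Its proof uses theorems of Witt (1937) and Amer (1976). Signature tests for linear spaces on two real quadrics are familiar in algebraic geometry; see, for example, Ji & Suzuki (2024).

## 2 GRAPH FIBRES AND COMPRESSIONS

All graphs are simple with vertex set $\{1,\dots,n\}$. We write $M,M'$ for the matrices of $G,G'$, either both adjacency matrices or both Laplacians. Eigenvalues are listed in increasing order. We set

$$k=n-d,\qquad b=\mathbf 1/\sqrt n,\qquad P=I-bb^T,\qquad M_t=M+t\,bb^T .$$

A *Gaussian* signal has independent standard normal entries. *Generic* means outside the zero set of a nonzero polynomial.

**Definition 2.1.** *The graph fibre of $(G,X)$ is*
$$\mathcal C(G,X)=\{G' : R_{M'}(Y)=R_M(X)\text{ for some }Y\in\mathbb R^{n\times d}\}.$$

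Deleting columns of $X$ can only enlarge the graph fibre.

Call $(B,u)$ a *compression* of $(M,b)$ if $B=Q^TMQ$ and $u=Q^Tb$ for some $Q\in\mathbb R^{n\times d}$ with $Q^TQ=I$. A signal $X$ of rank $d$ defines a compression through $Q=X(X^TX)^{-1/2}$. Its readout is equivalent to the triple $(X^TX,B,u)$. Hence $G'\in\mathcal C(G,X)$ if and only if $(B,u)$ is also a compression of $(M',b)$. We write $B_t=B+t\,uu^T$.

**Theorem 2.1.** *Let $1\le d\le n-2$, $M\in\mathrm{Sym}_n$, $B\in\mathrm{Sym}_d$ and $u\in\mathbb R^d$. Then $(B,u)$ is a compression of $(M,b)$ if and only if*
$$\lambda_i(M_t)\le\lambda_i(B_t)\le\lambda_{i+k}(M_t)\qquad\text{for all }t\in\mathbb R,\ 1\le i\le d.\tag{2}$$

The proof is in Section A.1. Necessity is Cauchy's interlacing theorem and holds for every $d\le n$. Sufficiency fails in codimension one.

**Example 2.1.** *Let $n=2$, and use coordinates in which $b=e_1$ and $M=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The pair $(B,u)=(0,1/\sqrt2)$ satisfies (2). However, every compression with $u=1/\sqrt2$ has $B=\pm1$.*

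## 3 THE GRAPH FIBRES OF THE QUADRATIC READOUT

### 3.1 WIDE REGIME

Write $M\sim M'$ if $M'=OMO^T$ for an orthogonal $O$ with $Ob=b$. In that case $R_{M'}(OX)=R_M(X)$, whatever the number of channels. Call $M$ *controllable* if $b,Mb,\dots,M^{n-1}b$ span $\mathbb R^n$.

**Theorem 3.1.** *Let $n\ge4$ and $d\ge n-1$. For every graph $G$ and generic $X$,*
$$\mathcal C(G,X)=\{G':M'\sim M\}.$$
*If $M$ is controllable, then a generic $X$ is the only signal on $G$ with readout $R_M(X)$.*

The proof is in Section A.2.

**Corollary 3.1.** *Let $M$ be the adjacency matrix and $d\ge n-1$. For a proportion $1-o(1)$ of graphs $G$, and generic $X$, the equality $R_{M'}(Y)=R_M(X)$ implies $(M',Y)=(\Pi M\Pi^T,\Pi X)$ for a permutation matrix $\Pi$.*

*Proof.* Almost all graphs are controllable (O'Rourke & Touri, 2016) and determined by their generalised spectrum (Xiang, 2026). For such a graph, the first part of Theorem 3.1 gives $M'=\Pi M\Pi^T$. The second part gives $\Pi^TY=X$. □

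### 3.2 SLACK IN THE INTERLACING INEQUALITIES

We now bound how far $M$ can move without violating (2). For symmetric $M,M'$ and a subspace $W\subset\mathbb R^n$, define

$$\rho(M,M')=\sup_{t,i}|\lambda_i(M_t)-\lambda_i(M'_t)|,\qquad K_z=\big((M-z)P(M-z)\big)^{1/2},$$

$$\mu(M,W)=\tfrac12\inf\{y^TK_zy:\ z\in\mathbb R,\ y\in W,\ |y|=1\}.$$

**Proposition 3.1.** *Let $X$ have rank $d\le n-2$ and column space $W$. If $\rho(M,M')\le\mu(M,W)$, then $R_M(X)=R_{M'}(Y)$ for some $Y$.*

*Proof.* Fix $t$ and $i$. Put $z=\lambda_i(B_t)$ and $T=M_t-z$. Since $Pb=0$, we have $T^2\succeq TPT=K_z^2$. The matrix square root is monotone, so $|T|\succeq K_z$.

The form $y^TTy$ is nonpositive on an $i$-dimensional subspace of $W$. Choose a unit vector $y$ in that subspace orthogonal to the first $i-1$ eigenvectors of $T$. Let $T_-=(|T|-T)/2$. Then

$$2\mu(M,W)\le y^T|T|y=y^TTy+2y^TT_-y\le2\big(z-\lambda_i(M_t)\big).$$

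The same argument for $-T$ gives $\lambda_{i+k}(M_t)-z\ge\mu(M,W)$. Thus (2) holds with slack $\mu(M,W)$, and remains true when $M'$ replaces $M$. Apply Theorem 2.1. □

### 3.3 TALL REGIME

#### 3.3.1 Two Missing Channels

**Lemma 3.1.** *Fix $a\ge0$. Suppose $\|M\|\le n$ and consecutive eigenvalues of $M$ differ by at least $n^{-a}$. For a uniformly random subspace $W$ of codimension two, $\mu(M,W)\ge n^{-4a-29}$ with probability $1-O(1/n)$.*

The proof is in Section A.3.

**Theorem 3.2.** *For each $a\ge0$ there is a constant $C$ with the following property. Let $\mathcal F$ be a nonempty set of graphs whose matrices have all eigenvalue gaps at least $n^{-a}$. Let $G$ be uniform in $\mathcal F$, and let $X$ be an independent Gaussian signal with $d\le n-2$. With probability $1-O(1/n)$,*
$$|\mathcal C(G,X)\cap\mathcal F|\ge n^{-Cn}|\mathcal F|.$$

*Proof.* By appending Gaussian columns, we may assume $d=n-2$. Let $\theta=n^{-4a-29}$.

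For each graph, Householder reduction gives an orthogonal $O$ such that $Ob=e_1$ and $OMO^T$ is tridiagonal. The latter matrix is described by $2n-1$ numbers in $[-n,n]$. Divide that interval into cells of length at most $\theta/3$, and sort the graphs according to the cells containing these numbers. There are at most $N=(7n/\theta)^{2n-1}$ classes.

Within a class, the tridiagonal matrices differ by at most $\theta$ in norm. Since $OM_tO^T=OMO^T+te_1e_1^T$, Weyl's inequality gives $\rho(M,M')\le\theta$. By Lemma 3.1 and Proposition 3.1, the whole class of $G$ lies in $\mathcal C(G,X)$ with probability $1-O(1/n)$.

Finally, classes of size less than $|\mathcal F|/(nN)$ contain at most a proportion $1/n$ of $\mathcal F$, and $nN\le n^{Cn}$. □

**Corollary 3.2.** *Let $M$ be the adjacency matrix of a uniformly random graph, and let $X$ be an independent Gaussian signal with $d\le n-2$. With probability $1-o(1)$, the graph fibre contains at least $2^{\binom n2-O(n\log n)}$ pairwise non-isomorphic graphs.*

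*Proof.* There is a constant $a$ such that a proportion $1-o(1)$ of graphs have all adjacency eigenvalue gaps at least $n^{-a}$ (Nguyen et al., 2017). Apply Theorem 3.2 to this family, and divide by $n!$. □

#### 3.3.2 About $\sqrt n$ Missing Channels

The graph fibre in Corollary 3.2 can still be a vanishing proportion of all graphs. The next result shows when this stops.

**Theorem 3.3.** *Use adjacency matrices. Let $G,G'$ be uniformly random graphs and let $X$ be Gaussian, all independent.*

1. *If $k\ge\sqrt n\log^2n$, then $\Pr[G'\in\mathcal C(G,X)]\to1$.*
2. *If $k=o(\sqrt n)$, then $\Pr[G'\in\mathcal C(G,X)]\to0$.*

The proof is in Section A.4. Markov's inequality turns these limits into the last two rows of Table 1.

## 4 DISCUSSION

For a random graph with a Gaussian signal, the logarithm of the number of isomorphism classes in the graph fibre is $0$ at $d=n-1$. At $d=n-2$ it is already $(1-o(1))$ times its largest possible value.

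**Implications for GNN design.** In this model, the width $n-1$ is necessary for the readout (1) to identify the graph. At width $n/2$, for example, a typical readout value excludes only a vanishing proportion of graphs. A narrow network that separates graphs through (1) must therefore rely on the way its signals are constrained by the graph, for instance through message passing.

**Assumptions and limitations.** The competing signal $Y$ is unrestricted. It equals $OX$ for an orthogonal $O$ fixing $\mathbf 1$, but a given network need not produce it. Our bounds concern exact collisions, and we claim no stability or efficient recovery at $d=n-1$. Theorems 3.1 and 3.2 cover Laplacians, while the two corollaries and Theorem 3.3 concern adjacency matrices only. Xiang's preprint is used only in Corollary 3.1. We have not determined whether the factor $\log^2n$ in Theorem 3.3 can be removed.

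## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It has not been refereed or formally verified.

## REFERENCES

M. Amer. *Quadratische Formen über Funktionenkörpern*. Dissertation, Mainz, 1976.

Anonymous. The identifiability of vertex signals on graphs under quadratic readouts. Submission to ICLR, 2027.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

L. Erdős, H.-T. Yau, and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.*, 229, 2012.

K. Fan and G. Pall. Imbedding conditions for Hermitian and normal matrices. *Canad. J. Math.*, 9, 1957.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, LNM 1317, 1988.

L. Ji and F. Suzuki. Arithmetic and birational properties of linear spaces on intersections of two quadrics. Preprint, 2024.

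C. R. Johnson and M. Newman. A note on cospectral graphs. *J. Combin. Theory Ser. B*, 28, 1980.

H. Nguyen, T. Tao, and V. Vu. Random matrices: tail bounds for gaps between eigenvalues. *Probab. Theory Related Fields*, 167, 2017.

S. O'Rourke and B. Touri. On a conjecture of Godsil concerning controllable random graphs. *SIAM J. Control Optim.*, 54, 2016.

M. Talhi, A. Wolf, and A. Monod. Breaking symmetry bottlenecks in GNN readouts. arXiv:2602.05950, 2026.

Z. Wang and S. Ji. Second-order pooling for graph neural networks. *IEEE TPAMI*, 45, 2023.

E. Witt. Theorie der quadratischen Formen in beliebigen Körpern. *J. Reine Angew. Math.*, 176, 1937.

Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047, 2026.

## A MATHEMATICAL PROOFS

### A.1 PAIRS OF QUADRATIC FORMS

We need two classical results, and include a proof of the second for convenience.

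**Theorem A.1** (Witt, 1937). *A nondegenerate quadratic form over $\mathbb R(z)$ in at least three variables has a nontrivial zero if it is indefinite at all but finitely many real $z$.*

**Theorem A.2** (Amer, 1976). *Let $f,g$ be real quadratic forms. If $q=f-zg$ vanishes on a $d$-dimensional subspace over $\mathbb R(z)$, then $f$ and $g$ vanish on a common $d$-dimensional real subspace.*

*Proof.* We use the same letters for the associated bilinear forms. Among all polynomial bases of all such subspaces, choose one,
$$v_i=a_iz^{e_i}+a_i'z^{e_i-1}+\cdots,$$
for which the total degree $\sum e_i$ is least. The $a_i$ are independent, since a relation among them would let us lower one degree. The two top coefficients of $q(v_i,v_j)=0$ give

$$g(a_i,a_j)=0,\qquad f(a_i,a_j)=g(a_i',a_j)+g(a_i,a_j').\tag{3}$$

Suppose $w=\sum c_ia_i$ has $f(w,w)\ne0$. The reflection $v\mapsto v-2q(v,w)w/f(w,w)$ preserves $q$. It sends $v_i$ to a polynomial vector of degree at most $e_i$, whose coefficient of $z^{e_i}$ is

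$$\tilde a_i=a_i-2\,\frac{f(a_i,w)-g(a_i',w)}{f(w,w)}\,w.$$

By (3), $\sum c_ig(a_i',w)=f(w,w)/2$, so $\sum c_i\tilde a_i=0$. The total degree can therefore be lowered, a contradiction. Hence both forms vanish on the span of the $a_i$. □

*Proof of Theorem 2.1.* Only sufficiency remains. On $\mathbb R^n\times\mathbb R^d$, set

$$f=x^TMx-y^TBy,\qquad g=|x|^2-|y|^2,\qquad Z=\{(x,y):b^Tx=u^Ty\}.$$

Suppose $f$ and $g$ vanish on a $d$-dimensional subspace of $Z$. That subspace contains no nonzero vector $(x,0)$, so it is the graph $x=Qy$ of a linear map. Then $Q^TQ=I$, $Q^TMQ=B$ and $Q^Tb=u$, as required. By Theorem A.2, it suffices to find a $d$-dimensional subspace of $Z\otimes\mathbb R(z)$ on which $f-zg$ vanishes.

*Signs at real points.* Fix a real $z$ outside the spectra of $M$ and $B$. Let $D(t)$ be the number of eigenvalues of $M_t$ below $z$, minus the corresponding number for $B_t$. By (2), $0\le D(t)\le k$. Put

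$$m=b^T(M-z)^{-1}b,\qquad m_B=u^T(B-z)^{-1}u.$$

We have $\det(M_t-z)=(1+tm)\det(M-z)$, and likewise for $B_t$. A rank one perturbation moves at most one eigenvalue across $z$, in the direction given by the sign of $t$. So for $s\notin\{0,m,m_B\}$,

$$D(-1/s)=D(0)+\mathbb 1[m>s]-\mathbb 1[m_B>s].$$

Choosing $s$ between $m$ and $m_B$ shows that $D(0)\ge1$ if $m<m_B$, and $D(0)\le k-1$ if $m>m_B$.

On the whole space, $f-zg$ has $d+D(0)$ negative and $d+k-D(0)$ positive directions. With respect to this form, $Z$ is the orthogonal complement of the vector $((M-z)^{-1}b,(B-z)^{-1}u)$, on which the form equals $m-m_B$. Restriction to $Z$ therefore has the following effect:

- if $m<m_B$, it removes one negative direction;
- if $m>m_B$, it removes one positive direction;
- if $m=m_B$, it removes one of each and leaves a one-dimensional radical.

In all cases, the restriction has at least $d-r$ directions of each sign, where $r\in\{0,1\}$ is the dimension of its radical.

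*Passing to $\mathbb R(z)$.* Now let $r$ be the dimension of the radical over $\mathbb R(z)$. Since $\dim Z=2d+k-1\ge2d+1$, the nondegenerate part has at least $2(d-r)+1$ variables. It has at least $d-r$ directions of each sign at all but finitely many real $z$.

After splitting off fewer than $d-r$ hyperbolic planes, the remainder still satisfies the hypotheses of Theorem A.1. We can thus split off $d-r$ hyperbolic planes. One isotropic vector from each, together with the radical, spans the required subspace. □

### A.2 CODIMENSION ONE

*Proof of Theorem 3.1.* For the first assertion we may take $d=n-1$. There are finitely many graphs, so it suffices to exclude one fixed $M'\not\sim M$ for generic $X$.

Let $v$ be a unit normal to the column space of $X$. It is proportional to the vector of signed maximal minors of $X$, so a generic homogeneous condition on $v$ is generic in $X$. Write

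$$\Gamma=(M-z)^{-1},\qquad \chi=\det(M-z),\qquad\beta=\det(B-z),$$

and define $m,m_B$ as in Section A.1, now as rational functions. Primes refer to $M'$. Block inversion gives

$$\beta=\chi\,v^T\Gamma v,\qquad \chi\beta\,(m-m_B)=(\chi\,b^T\Gamma v)^2.\tag{4}$$

If $(B,u)$ is also a compression of $(M',b)$, then (4) applied to $M'$ shows that

$$\Phi(z,v):=\chi'\beta\,(m'-m_B)=\chi\chi'\;v^T\big[(m'-m)\Gamma+\Gamma bb^T\Gamma\big]v\tag{5}$$

is the square of a polynomial in $z$. The middle expression is a polynomial in $z$ for every unit $v$. Hence the right side is a quadratic form in $v$ with coefficients in $\mathbb R[z]$.

*Case $m'\ne m$.* The bracketed matrix in (5) has rank at least $n-1\ge3$ for all but finitely many $z$. Write $\Phi=c(z)\Psi(z,v)$, where $\Psi$ has no nonconstant factor in $z$ alone. Then $\Psi$ is irreducible over $\mathbb C$, because a product of two linear forms in $v$ has rank at most two.

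Moreover, $\Psi$ depends on $z$. Indeed $m'-m=O(z^{-2})$, so $z^2$ times the bracketed matrix tends to $bb^T$ as $z\to\infty$. That matrix therefore cannot be a scalar function times a fixed matrix of rank at least three.

It follows that, for generic $v$, the polynomial $\Psi(\cdot,v)$ is nonconstant, has simple roots, and shares no root with $c$. So $\Phi(\cdot,v)$ is not a square, and $M'$ is excluded.

*Case $m'=m$.* Here $\Phi=(\chi'/\chi)(\chi\,b^T\Gamma v)^2$, which is nonzero when $b^Tv\neq0$. If it is a square, then the multiplicities $\pi,\pi'$ of any number $\lambda$ in $M,M'$ have the same parity.

By the first identity in (4), for generic $v$ each eigenvalue $\lambda$ of $M'$ has multiplicity $\max(\pi-1,0)$ in $B$. Interlacing with $M'$ gives $\pi'\le\max(\pi,1)$, and parity gives $\pi'\le\pi$. Therefore $\chi'=\chi$. Since $m'=m$, the projections of $b$ onto corresponding eigenspaces have equal lengths. This gives $M'\sim M$, a contradiction.

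*Uniqueness of the signal.* Let $M$ be controllable and $R_M(Y)=R_M(X)$. The matrices $[X\mid b]$ and $[Y\mid b]$ have the same Gram matrix, so $Y=OX$ with $O$ orthogonal and $Ob=b$.

Define $Q,v,B,u$ from the first $n-1$ columns of $X$. Applying (4) to both signals gives $b^T\Gamma Ov=\pm b^T\Gamma v$. The vectors $\Gamma(z)b$ span $\mathbb R^n$, so $Ov=\pm v$. Generically $b^TOv=b^Tv\neq0$, and so $Ov=v$.

Hence $OQ=QU$, where $U$ is orthogonal, commutes with $B$, and fixes $u$. The vectors $B^ju$ span $\mathbb R^{n-1}$ when $v$ is an eigenvector of $M$, and therefore for generic $v$. Thus $U=I$ and $O=I$. □

### A.3 RANDOM SUBSPACES

We record three properties of $K_z$. The inequality $|x+y|^2\le2|x|^2+2|y|^2$ and monotonicity of the square root give

$$K_{z'}\preceq\sqrt2\,(K_z+|z-z'|),\qquad |z|P\preceq\sqrt2\,(K_z+\|M\|).\tag{6}$$

Also, $K_z^2$ is a rank one perturbation of $(M-z)^2$, so

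$$\lambda_{j+1}(K_z)\ge\lambda_j(|M-z|).\tag{7}$$

Let $W$ be uniformly random of codimension at least two. With probability $1-O(1/n)$, the distance from $b$ to $W$ is at least $1/n$. On this event, $y^TPy\ge n^{-2}$ for every unit $y\in W$. If $\|M\|\le n$, then (6) yields

$$y^TK_zy\ge1\qquad\text{for all }|z|\ge n^4\text{ and all unit }y\in W.\tag{8}$$

*Proof of Lemma 3.1.* Write $W=\ker V^T$, with $V\in\mathbb R^{n\times2}$ Gaussian. Discard the exponentially unlikely event $\|V\|>2\sqrt n$.

Suppose a unit vector of $W$ is within distance $\alpha\le1/2$ of a fixed subspace $E$. Then the Gaussian map $V^T|_E$ has a singular value at most $4\alpha\sqrt n$. This has probability $O(n\alpha^2)$ when $E$ is a line, and $O(\sqrt n\,\alpha)$ when $E$ is a plane.

Set $h=n^{-a-3}$ and $\varepsilon=n^{-2a-12}$. Suppose $|K_zy|\le\varepsilon$ for some $|z|\le n^4$ and some unit $y\in W$. Note that $|K_zy|=|P(M-z)y|$ is 1-Lipschitz in $z$.

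*Case 1: $z$ is within $h$ of an eigenvalue $\lambda$ of $M$.* Then $|K_\lambda y|\le2h$, while $\lambda_3(K_\lambda)\ge n^{-a}$ by (7). So $y$ is within $2n^{-3}$ of a plane depending only on $M$ and $\lambda$. Summed over the $n$ eigenvalues, this has probability $O(n^{-3/2})$.

*Case 2: $z$ is farther than $h$ from the spectrum.* The nearest point $z'\in\varepsilon\mathbb Z$ satisfies $|K_{z'}y|\le2\varepsilon$, and $\lambda_2(K_{z'})\ge h/2$ by (7). So $y$ is within $4\varepsilon/h$ of the line $\ker K_{z'}$. Summed over $O(n^4/\varepsilon)$ grid points, this has probability $O(n^5\varepsilon/h^2)=O(1/n)$.

Outside these events, $y^TK_zy\ge|K_zy|^2/\|K_z\|\ge\varepsilon^2/(2n^4)$ for $|z|\le n^4$. Together with (8), this proves the lemma. □

### A.4 RANDOM GRAPHS

Replace the adjacency matrix $M$ by

$$S=(2M-\mathbf 1\mathbf 1^T+I)/\sqrt n,$$

and likewise $M'$ by $S'$. This transforms all readouts by one fixed bijection, so it preserves graph fibres. The matrix $S$ has zero diagonal and independent entries $\pm n^{-1/2}$ above it. It has the same law as $-S$, and satisfies the standard bound $\mathbb E\|S\|^2=O(1)$.

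We use three further results.

- **Rigidity** (Erdős et al., 2012). For a symmetric matrix with independent uniform entries $\pm n^{-1/2}$ on and above the diagonal, with high probability every $\lambda_i$ is within $n^{-2/3+o(1)}$ of the quantile $\gamma_i$ of the semicircle law on $[-2,2]$. Deleting the diagonal gives
$$\max_i|\lambda_i(S)-\gamma_i|\le2n^{-1/2}.\tag{9}$$
- **Convex concentration** (Talagrand's and the Efron–Stein inequalities; see Boucheron et al., 2013). A convex $L$-Lipschitz function of independent signs is farther than $xL$ from its median with probability at most $4e^{-cx^2}$. A convex function $F$ of independent signs has $\operatorname{Var}F\le4\,\mathbb E|\nabla F|^2$, for any choice of subgradient.
- **Escape through a mesh** (Gordon, 1988). A uniformly random subspace of codimension $k$ meets a fixed closed subset of the unit sphere of Gaussian width at most $\sqrt k/2$ with probability $O(e^{-ck})$.

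For $t>0$, let $\Lambda_t=\lambda_n(S_t)$, with unit eigenvector $\varphi$. We have $\Lambda_tP\varphi=PS\varphi$ and $\Lambda_t\ge t-\|S\|$. Together with $|P\varphi|\le1$, these give

$$|P\varphi|\le2\|S\|/t.\tag{10}$$

*Proof of Theorem 3.3(1).* By appending columns, we may take $k=\lceil\sqrt n\log^2n\rceil$. Assume (9) for both $S$ and $S'$. We compare the two quantities in Proposition 3.1.

*The distance.* Let $t\ge0$. For $i<n$, interlacing places $\lambda_i(S_t)$ between $\lambda_i(S)$ and $\lambda_{i+1}(S)$. Since $\gamma_{i+1}-\gamma_i=O(n^{-2/3})$, we get $|\lambda_i(S_t)-\lambda_i(S_t')|=O(n^{-1/2})$.

The top eigenvalue $\Lambda_t$ is a convex, $\sqrt{2/n}$-Lipschitz function of the signs, and is 1-Lipschitz in $t$. Apply concentration on the grid $n^{-1}\mathbb Z\cap[0,n]$. With high probability,
$$|\Lambda_t-\Lambda_t'|=O(\sqrt{\log n/n})\qquad\text{for all }t\in[0,n].$$
For $t\ge n$, (10) gives
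$$b^TSb\le\Lambda_t-t\le\varphi^TS\varphi\le b^TSb+O(1/n),$$
so the bound extends to these $t$. Negating both matrices handles $t<0$. Hence $\rho(S,S')=O(\sqrt{\log n/n})$ with high probability.

*The slack.* Define $K_z$ from $S$, and let $\eta=n^{-1/2}\log^{3/4}n$. By (9), every interval of length $\eta$ contains $O(n\eta)$ eigenvalues of $S$. By (7), uniformly in $z$,

$$\eta\operatorname{tr}(K_z+\eta)^{-1}\le1+\sum_i\frac{\eta}{|\lambda_i(S)-z|+\eta}=O(n\eta\log n)=o(k).$$

The unit vectors with $y^TK_zy\le\eta$ lie in the ellipsoid $y^T(K_z+\eta)y\le2\eta$. Its Gaussian width is at most $(2\eta\operatorname{tr}(K_z+\eta)^{-1})^{1/2}=o(\sqrt k)$.

By Gordon's theorem, with high probability the column space $W$ avoids these unit vectors for all $z$ in a grid of mesh $\eta/4$ on $[-n^4,n^4]$. Now (6) and (8) give $\mu(S,W)\ge\eta/5$. This exceeds $\rho(S,S')$ for large $n$, and Proposition 3.1 applies. □

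*Proof of Theorem 3.3(2).* By deleting columns, we may assume $k\ge1$. Take $t=(\sqrt n/k)^{1/2}$, so that $t\to\infty$ and $tk/n=o(n^{-1/2})$. The notation $o_P$ and $O_P$ refers to bounds in probability.

The function $\Lambda_t-b^TSb$ is convex in the signs. By (10), it has a subgradient of squared norm at most

$$\frac2n\|\varphi\varphi^T-bb^T\|_F^2=\frac4n|P\varphi|^2\le\frac{16\|S\|^2}{nt^2}.$$

Its variance is therefore $o(1/n)$. So for a deterministic $c_t$,

$$\Lambda_t=c_t+b^TSb+o_P(n^{-1/2}),\tag{11}$$

and the same holds for $S'$.

Write $\varphi=y+e$ with $y\in W$ and $e\perp W$. Then $\mathbb E|e|^2=k/n$, and
$$y^T(\Lambda_t-S_t)y=e^T(\Lambda_t-S_t)e\le2\|S_t\||e|^2 .$$
The compression $(B,u)$ of $(S,b)$ thus satisfies $\lambda_d(B_t)\ge\Lambda_t-O_P(tk/n)$.

If $G'\in\mathcal C(G,X)$, Cauchy interlacing gives $\Lambda_t'\ge\lambda_d(B_t)$. On that event, (11) yields $b^TS'b\ge b^TSb-o_P(n^{-1/2})$. Negating both matrices preserves the event and yields the reverse inequality.

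Thus $G'\in\mathcal C(G,X)$ forces $\sqrt n\,(b^TS'b-b^TSb)=o_P(1)$. By the central limit theorem, this variable converges in law to $N(0,4)$. The event therefore has probability tending to zero. □
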